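\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Ent}{\mathbf{Ent}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\e}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title{\sl From the modified logarithmic Sobolev inequality to mixtures of translates:
a dimension-free remainder for all log-concave measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
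\maketitle

\begin{abstract}
We add a remainder term, with a universal constant, to Gentil's modified logarithmic Sobolev
inequality, for every log-concave probability measure $\mu$ with a density on $\R^n$. The deficit of
a smooth enough measure $\nu$ controls both the Shannon entropy of a discrete measure $m$ and a
transport cost from $\nu$ to the mixture of translates $m*\mu$. The cost is quadratic and then
linear, at the scale given by the Poincar\'e constant of $\mu$. It can be taken quadratic when $\mu$
satisfies Talagrand's inequality. The linear dependence on the deficit is optimal, for small and for
large deficits.

\begin{center}{\bf R\'esum\'e}\end{center}

Nous ajoutons un terme de reste, de constante universelle, \`a l'in\'egalit\'e de Sobolev
logarithmique modifi\'ee de Gentil, pour toute probabilit\'e log-concave $\mu$ \`a densit\'e sur
$\R^n$. Le d\'eficit d'une mesure assez r\'eguli\`ere $\nu$ contr\^ole l'entropie de Shannon d'une
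mesure discr\`ete $m$ et un co\^ut de transport de $\nu$ \`a $m*\mu$. Ce co\^ut est quadratique puis
lin\'eaire, \`a l'\'echelle fix\'ee par la constante de Poincar\'e de $\mu$. On peut le prendre
quadratique sous l'in\'egalit\'e de Talagrand.
\end{abstract}

\section{Introduction}

Let $\phi$ be a convex function on $\R^n$ such that $d\mu_\phi=e^{-\phi}dx$ is a probability measure,
and let $\phi^*$ be its Legendre transform. Gentil \cite[Theorem 2.1]{gentil}, refining an argument of
Bobkov and Ledoux \cite{bl}, deduced from the Pr\'ekopa--Leindler inequality that
\begin{equation}\label{eq-gentil}
\Ent_{\mu_\phi}(e^g)\le\int\big\{x\cdot\nabla g-\phi^*(\nabla\phi)+\phi^*(\nabla\phi-\nabla g)\big\}\,e^g\,d\mu_\phi
\end{equation}
for smooth enough $g$. There $\phi$ is $\mathcal C^2$, strictly convex and super-linear, and satisfies
an integrability condition. Inequality \eqref{eq-gentil} contains the inequality of Gross, the
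Brascamp--Lieb inequality and the Euclidean $L^p$ logarithmic Sobolev inequalities. It is also within
reach of mass transportation \cite{cordero02,agk,bk08}, and Bolley, Gentil and Guillin \cite{bgg}
sharpened it by introducing a dilation parameter.

Normalize $g$ so that $\nu=e^g\mu_\phi$ is a probability measure, and let $\delta_\phi(\nu)$ be the
difference between the two sides of \eqref{eq-gentil}. This \emph{deficit} vanishes on the translates
of $\mu_\phi$. What it says about $\nu$ in general has been studied in three directions.

\begin{itemize}
\item Stability estimates for the Pr\'ekopa--Leindler inequality lead to stability estimates for
logarithmic Sobolev inequalities. See Figalli, van Hintum and Tiba \cite[Section 1.5]{fht}, whose
results include the anisotropic $L^p$ inequalities, Balogh and Krist\'aly \cite{balk} for the
Euclidean $L^p$ inequality, and Krist\'aly and P\^\i rvuceanu \cite{kp} and Machado and Ramos
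\cite{mr} for the Bakry--\'Emery inequality. These works bound a distance of Lebesgue type to one
extremal function, with constants that depend on $n$. For the Gaussian measure, Dolbeault, Esteban,
Figalli, Frank and Loss \cite{deffl} obtained a dimension-free constant. All these distances are
bounded, so they carry no information once the deficit is large.

\item For the transport--entropy inequality of a log-concave measure, Cordero-Erausquin
\cite{cordero17} obtained a remainder given by a quadratic-then-linear transport cost, scaled by the
Cheeger constant, between measures with the same barycenter. No such bound holds for
$\delta_\phi$, even for the Gaussian measure on the line \cite[Theorem 4]{els}. The obstruction is a
mixture of distant translates.

\item Eldan, Lehec and Shenfeld \cite{els} therefore proposed to compare $\nu$ with mixtures. For the
standard Gaussian measure $\gamma$ they proved that the deficit of $m*\gamma$ is at most the Shannon
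entropy $S(m)=-\sum_x m(\{x\})\log m(\{x\})$, and that the deficit of $\nu$ is at least
$W_2^3(\nu,m*\gamma)/(15\sqrt n)$ for some $m$. They asked \cite[Question 7]{els} whether it controls
$S(m)+W_2^2(\nu,m*\gamma)$ for some discrete $m$, up to a universal constant. Related decompositions
are due to Eldan \cite{eldan} and Austin \cite{austin}.
\end{itemize}

In this paper we prove a bound of the last kind for an arbitrary convex potential. Let $\kappa^2$ be
the Poincar\'e constant of $\mu_\phi$, which is always finite, and set
\[
\cT(\nu,\eta)=\inf\Big\{\E\min\Big(\frac{|X-Y|^2}{\kappa^2},\frac{|X-Y|}{\kappa}\Big):\ X\sim\nu,\ Y\sim\eta\Big\}.
\]
For every finite convex $\phi$ and every smooth enough $g$ with $\int e^gd\mu_\phi=1$, we show that
\begin{multline}\label{eq-intro}
\Ent_{\mu_\phi}(e^g)+\frac1C\,\inf_{m\text{ discrete}}\Big\{S(m)+\cT(e^g\mu_\phi,\,m*\mu_\phi)\Big\}\\
\le\int\big\{x\cdot\nabla g-\phi^*(\nabla\phi)+\phi^*(\nabla\phi-\nabla g)\big\}\,e^g\,d\mu_\phi ,
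\end{multline}
where $C$ depends neither on $n$ nor on $\phi$. An equivalent Euclidean form also covers potentials
that take the value $+\infty$. By the recent solution of the Kannan--Lov\'asz--Simonovits conjecture
\cite{bkl,sz}, one may take $\kappa=1$ whenever $\mu_\phi$ is isotropic. If $\mu_\phi$ satisfies a
transport--entropy inequality with a stronger cost, up to the quadratic one, the remainder holds with
that cost. The Gaussian case of this statement is the estimate asked for in \cite{els}.

To our knowledge, \eqref{eq-intro} is the first remainder for \eqref{eq-gentil} that is dimension-free
for all potentials. It has the optimal order for large deficits as well as for small ones. It does not
contain the estimates in Lebesgue norms quoted above. In fact total variation cannot be controlled in
a dimension-free way in this generality (Remark~\ref{rem-tv}).

The proof in \cite{els} rests on the F\"ollmer process, which is tied to the Gaussian measure. We use
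no semigroup and no bound on the Hessian of $\phi$. The main step replaces the Brenier map by a
Lipschitz map, at a price bounded by the deficit. This map is the projection for the convex order
studied by Gozlan and Juillet \cite{gj} and by Alfonsi, Corbetta and Jourdain \cite{acj}; the entropy
estimate we prove for it appears to be new. We then decompose $\nu$ by observing the displacement of
this map through Gaussian noise, a device familiar from stochastic localization \cite{em}. Here the
level of the noise has to depend on the point. A random coding argument finally makes the
decomposition discrete.

Section~\ref{sec-main} contains the main theorem and its proof, followed by a discussion of its
sharpness. In Section~\ref{sec-app} we transfer the remainder to modified logarithmic Sobolev
inequalities and to the Euclidean logarithmic Sobolev inequality.

\section{A remainder for log-concave measures}\label{sec-main}

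\subsection{The main theorem}

Throughout, $\phi:\R^n\to\R\cup\{+\infty\}$ is convex and lower semicontinuous,
$\int e^{-\phi}dx=1$, and $\mu=\mu_\phi$. The letter $C$ denotes universal constants, which may
change from line to line. We write $H(\cdot|\cdot)$ for the relative entropy, and
$h(\nu)=-\int\rho\log\rho\,dx$ for the entropy of a measure $\nu$ with density $\rho$. We also write
$h(X)$ for the entropy of the law of $X$. Thus $h(\mu)=\int\phi\,d\mu$. The Poincar\'e constant
$C_P(\mu)$ is the best constant in $\mathbf{Var}_\mu(f)\le C_P(\mu)\int|\nabla f|^2d\mu$. It is
finite \cite{bobkov}.

A probability measure $\nu=\rho\,dx$ is \emph{admissible} if $\rho\in W^{1,1}(\R^n)$ and
$\rho\log\rho\in L^1(\R^n)$. Its \emph{score} is $\xi=-\nabla\rho/\rho\in L^1(\nu)$, and its deficit is
\begin{equation}\label{eq-def}
\delta_\phi(\nu)=\int\phi^*(\xi)\,d\nu-n+h(\nu)\in(-\infty,+\infty].
\end{equation}
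This agrees with the definition in the introduction. Indeed, let $\phi$ be finite. Call $g$
\emph{smooth enough} if it is locally Lipschitz and $|\phi|+|g|+(1+|x|)|\nabla\phi-\nabla g|$ is
integrable for $e^g\mu$. This class contains the smooth functions that are constant outside a compact
set. If $\nu=e^g\mu$ is a probability measure, it is admissible with $\xi=\nabla\phi-\nabla g$, and the
expression in braces in \eqref{eq-gentil} equals $\phi-x\cdot\xi+\phi^*(\xi)$ almost everywhere. It
remains to note that $\int x\cdot\xi\,d\nu=n$ and $\Ent_\mu(e^g)=\int\phi\,d\nu-h(\nu)$.

A \emph{profile} is a function $\alpha:[0,\infty)\to[0,\infty)$ such that $\alpha(t)=t^2$ on $[0,1]$,
$\alpha(t)/t$ is non-decreasing and $\alpha(t)/t^2$ is non-increasing. The smallest profile is
$\alpha_1(t)=\min(t^2,t)$ and the largest is $\alpha_2(t)=t^2$. For $\kappa>0$ put
\[
\cT_{\alpha,\kappa}(\nu,\eta)=\inf_{X\sim\nu,\,Y\sim\eta}\E\,\alpha\Big(\frac{|X-Y|}\kappa\Big),
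\qquad
\cR_{\alpha,\kappa}(\nu)=\inf_m\big\{S(m)+\cT_{\alpha,\kappa}(\nu,m*\mu)\big\}.
\]
The second infimum is over probability measures $m$ on $\R^n$, with $S(m)=+\infty$ if $m$ is not
discrete. It is attained when it is finite (Lemma~\ref{lem-approx}).

\begin{thm}\label{thm-main}
There is a universal constant $C$ such that the following holds for every $n\ge1$, every potential
$\phi$ as above and every admissible $\nu$.
\begin{enumerate}
\item[(i)] With $\kappa=\sqrt{C_P(\mu)}$, we have $\cR_{\alpha_1,\kappa}(\nu)\le C\,\delta_\phi(\nu)$.
\item[(ii)] Let $\alpha$ be a profile and $\kappa>0$. Assume that
\begin{equation}\label{eq-T}
\cT_{\alpha,\kappa}(\eta,\mu)\le H(\eta|\mu)\quad\text{for all probability measures }\eta .
\end{equation}
Then $\cR_{\alpha,\kappa}(\nu)\le C\,\delta_\phi(\nu)$.
\end{enumerate}
In particular, if $\mu$ satisfies $W_2^2(\cdot,\mu)\le\kappa^2H(\cdot|\mu)$ and
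$\delta_\phi(\nu)<\infty$, there is a discrete probability measure $m$ such that
$S(m)+\kappa^{-2}\,W_2^2(\nu,m*\mu)\le C\,\delta_\phi(\nu)$.
\end{thm}

Part (i) is inequality \eqref{eq-intro}. The proof relies on five lemmas.

\medskip
Call $\nu$ \emph{regular} if it has a finite second moment and a density $e^{-V}$, where
$V:\R^n\to\R$ is locally Lipschitz and $|\nabla V(x)|/(1+|x|)$ is essentially bounded. Such a measure
is admissible, its score $\nabla V$ is in $L^2(\nu)$, and
$\int\nabla V\cdot v\,d\nu=\int\operatorname{div}v\,d\nu$ for every Lipschitz vector field $v$.

We use the concavity of $h$ along generalized geodesics \cite[Proposition 9.3.9]{ags}. Let $W$ be a
square integrable random vector with a density. Let $R_0,R_1$ be the Brenier maps from its law to two
measures with finite second moment and finite entropy. Then
\begin{equation}\label{eq-ags}
h\big((1-t)R_0(W)+tR_1(W)\big)\ge(1-t)\,h(R_0(W))+t\,h(R_1(W)),\qquad 0\le t\le1 .
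\end{equation}

\begin{lem}\label{lem-tangent}
Let $X$ have a regular law with score $\xi$. Let $W$ be the image of $X$ by the gradient of a convex
function, and assume that $W$ is square integrable and has a density. Let $Y=R(W)$, where $R$ is the
Brenier map from the law of $W$ to a measure with finite second moment and finite entropy. Then
\[
h(Y)-h(X)\le\E[\xi(X)\cdot Y]-n .
\]
\end{lem}

\begin{proof}
The pair $(X,W)$ is an optimal coupling, so $X$ is the image of $W$ by a Brenier map. Let
$X_t=X+t(Y-X)$ and let $e^{-V}$ be the density of $X$. By \eqref{eq-ags} and the non-negativity of
relative entropy,
\[
(1-t)h(X)+t\,h(Y)\le h(X_t)\le\E V(X_t).
\]
Since $h(X)=\E V(X)$, we get $h(Y)-h(X)\le\E[V(X_t)-V(X)]/t$. As $t\to0$, dominated convergence shows
that the right-hand side tends to $\E[\xi(X)\cdot(Y-X)]$. Finally $\E[\xi(X)\cdot X]=n$.
\end{proof}

In the usual transport proof, the deficit controls the large eigenvalues of the derivative of the
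Brenier map only to the first power. The next lemma provides a map for which the control is quadratic.

\begin{lem}\label{lem-lip}
Let $\nu$ be regular with $\delta=\delta_\phi(\nu)<\infty$, and let $X\sim\nu$. There is a map
$P:\R^n\to\R^n$ such that $u=\Id-P$ is $1$-Lipschitz and
\[
H(P_\#\nu|\mu)+\frac14\,\E\|Du(X)\|_{HS}^2\le\delta .
\]
\end{lem}

\begin{proof}
\emph{Step 1: construction.} This step is a form of the Brenier--Strassen theorem of \cite{gj}.
Let $\mathcal F$ be the set of $F\in L^2(\nu;\R^n)$ such that $\E\chi(F(X))\le\int\chi\,d\mu$ for all
convex Lipschitz functions $\chi$. It is non-empty, closed and convex. By Strassen's theorem
\cite{strassen}, it consists of the conditional expectations $\E[Y|X]$, over all couplings of $X$ with
a vector $Y\sim\mu$.

Let $P$ be the orthogonal projection of $2\,\Id$ on $\mathcal F$, and put $w=2\,\Id-P$. Choose
$Y\sim\mu$ with $\E[Y|X]=P(X)$. For any other $Y'\sim\mu$ coupled with $X$, the characterization of
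the projection gives
\[
\E[w(X)\cdot Y']=\E\big[w(X)\cdot\E[Y'|X]\big]\le\E[w(X)\cdot P(X)]=\E[w(X)\cdot Y].
\]
So $(w(X),Y)$ is an optimal coupling, and $w(X)\in\partial f(Y)$ almost surely for some proper lower
semicontinuous convex function $f$. Given $X$, the vector $Y$ lies in the closed convex set
$\partial f^*(w(X))$, and hence so does its mean $P(X)$. This says that
$2X\in P(X)+\partial f(P(X))$. We may therefore define, at every point,
\[
P(x)=(\Id+\partial f)^{-1}(2x),\qquad w(x)=2x-P(x).
\]
By Moreau's decomposition, $P$ and $w$ are gradients of convex $\mathcal C^1$ functions and are
$2$-Lipschitz. Thus $DP$ is symmetric with $0\le DP\le2\,\Id$ almost everywhere, and $u$ is
$1$-Lipschitz. Write $w=\nabla G$.

Set $\bar X=(Y+w(X))/2$. Since $2\bar X\in Y+\partial f(Y)$, we have
\begin{equation}\label{eq-bar}
P(\bar X)=Y,\qquad w(\bar X)=w(X),\qquad\E[\bar X|X]=X .
\end{equation}
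As $Y$ has a density, $\bar X=(Y+\nabla f(Y))/2$ almost surely. Hence $P$ is injective on a Borel set
that carries the law of $\bar X$. By the area formula, $\bar X$ has the density
$e^{-\phi(P)}\det DP$ on this set. This density is bounded and $\bar X$ is square integrable. So
$h(\bar X)$ is finite, $\log\det DP(\bar X)$ is integrable, and
\begin{equation}\label{eq-hbar}
h(\mu)=h(\bar X)+\E\log\det DP(\bar X).
\end{equation}

\emph{Step 2: comparison of the Jacobians.} The convex function $G$ has the same gradient at $X$ and
at $\bar X$. Therefore $G(\bar X)=G(X)+w(X)\cdot(\bar X-X)$, and $\E[G(\bar X)|X]=G(X)$. For
$v\in\R^n$ and $t>0$, Jensen's inequality now gives
\[
G(X+tv)-G(X)-t\,w(X)\cdot v\le\E\big[G(\bar X+tv)-G(\bar X)-t\,w(\bar X)\cdot v\,\big|\,X\big].
\]
The expression inside the expectation lies in $[0,t^2|v|^2]$. The map $w$ is almost surely
differentiable at $X$ and at $\bar X$, since both have densities. Divide by $t^2$ and let $t\to0$, for
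$v$ in a countable dense set. We obtain $Dw(X)\le\E[Dw(\bar X)|X]$, that is,
\[
DP(X)\ge\E[DP(\bar X)|X].
\]
Since $\log\det$ is increasing and concave, it follows that
$\E\log\det DP(X)\ge\E\log\det DP(\bar X)>-\infty$.

If $P(x)=P(x')$, then $P$ is constant on $[x,x']$, because it is the gradient of a convex function.
So $P$ is injective on the set where $DP$ exists and is invertible, and this set carries $\nu$. By the
area formula,
\begin{equation}\label{eq-hP}
h(P(X))=h(X)+\E\log\det DP(X).
\end{equation}
Put $\Delta=h(\mu)-h(P(X))$. Jensen's inequality gives $\E\phi(P(X))\le\E\phi(Y)=h(\mu)$. Together
with \eqref{eq-hbar} and \eqref{eq-hP}, this yields
\begin{equation}\label{eq-Delta}
H(P_\#\nu|\mu)\le\Delta\le h(\bar X)-h(X).
\end{equation}

\emph{Step 3: the deficit.} For $t>0$, the vector $W_t=w(X)+tX$ is the image of $X$ by a bi-Lipschitz
gradient of a convex function. Let $X_t$ be the image of $W_t$ by the Brenier map from its law to the
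law of $\bar X$. By optimality, $\E[W_t\cdot X_t]\ge\E[W_t\cdot\bar X]$, so that
\[
\E[w(X)\cdot(\bar X-X_t)]\le t\,\E[X\cdot(X_t-\bar X)]=O(t).
\]
Since $G$ is convex with a $2$-Lipschitz gradient,
\[
G(X_t)\ge G(\bar X)+w(\bar X)\cdot(X_t-\bar X)+\tfrac14|w(X_t)-w(\bar X)|^2 .
\]
Take expectations and use $\E G(X_t)=\E G(\bar X)$ and \eqref{eq-bar}. We find that $w(X_t)\to w(X)$ in
$L^2$ as $t\to0$.

Write $\xi=\xi(X)$. We have $2X_t=P(X_t)+w(X_t)$ and $P(X_t)\sim\mu$. By \eqref{eq-Delta},
Lemma~\ref{lem-tangent} and Young's inequality,
\[
2\Delta\le\E[\xi\cdot P(X_t)]+\E[\xi\cdot w(X_t)]-2n
\le\E\phi^*(\xi)+h(\mu)+\E[\xi\cdot w(X_t)]-2n .
\]
Now $\E[\xi\cdot w(X_t)]$ tends to $\E[\xi\cdot w(X)]=2n-\E\tr DP(X)$. Moreover
$\E\phi^*(\xi)=\delta+n-h(X)$, and $h(\mu)-h(X)=\Delta+\E\log\det DP(X)$ by \eqref{eq-hP}. Therefore
\[
\Delta+\E\big[\tr DP(X)-n-\log\det DP(X)\big]\le\delta .
\]
We conclude with \eqref{eq-Delta} and the bound $\lambda-1-\log\lambda\ge(\lambda-1)^2/4$ for
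$0<\lambda\le2$.
\end{proof}

We now fix a profile $\alpha$ and write $c(x)=\alpha(|x|)$. For $\lambda\ge1$,
\begin{equation}\label{eq-scale}
\lambda\,\alpha(t)\le\alpha(\lambda t)\le\lambda^2\alpha(t).
\end{equation}
The function $\sqrt\alpha$ is increasing, subadditive and at most $t$. Hence $\sqrt c$ is
$1$-Lipschitz, and $c(x+y)\le2c(x)+2c(y)$. Define $\tau(s)=\alpha^{-1}(s)^2/s$ for $s>0$, and
$\tau(0)=1$. Then $\tau$ is non-decreasing, $\tau=1$ on $[0,1]$, and
\begin{equation}\label{eq-tau}
|x|^2=c(x)\,\tau(c(x)),\qquad\tau(\lambda s)\le\lambda\,\tau(s)\quad(\lambda\ge1).
\end{equation}
In particular $1\le\tau(s)\le s$ for $s\ge1$. For the quadratic profile, $\tau\equiv1$.

For a square integrable random vector $U$ with law $\pi$, set
\[
\Psi(v)=-\log\int e^{-c(v-y)}d\pi(y)\ge0,\qquad\cK(U)=\E\Psi(U).
\]
By Jensen's inequality, $\cK(U)<\infty$. By the Gibbs variational principle,
\begin{equation}\label{eq-gibbs}
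\Psi(v)=\min_q\Big\{H(q|\pi)+\int c(v-y)\,dq(y)\Big\},
\end{equation}
and the minimizer is $dq_v=e^{\Psi(v)-c(v-\cdot)}d\pi$. For each $q$, the square root of the
expression in braces is $1$-Lipschitz in $v$, by Minkowski's inequality. So $\sqrt\Psi$ is
$1$-Lipschitz.

The next lemma bounds $\cK(u(X))$ by the deficit. We denote mutual information by $I(\cdot\,;\cdot)$.
We need one classical fact: if $N$ is a standard Gaussian vector independent of $U$, and $t>0$, then
\begin{equation}\label{eq-mmse}
\E\big|U-\E[U\,|\,U+\sqrt tN]\big|^2\le2t\,I(U;U+\sqrt tN).
\end{equation}
Indeed, as a function of $1/t$, the mutual information vanishes at $0$ and its derivative is one half
of the left-hand side \cite{gsv}, and the latter is non-increasing.

\begin{lem}\label{lem-K}
There is a universal $\e\in(0,1)$ with the following property. Assume that
$\cT_{\alpha,1}(\eta,\mu)\le\e H(\eta|\mu)$ for all $\eta$. Let $\nu$ be regular with
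$\delta=\delta_\phi(\nu)<\infty$, let $X\sim\nu$, and let $u:\R^n\to\R^n$ be $1$-Lipschitz with
$\E\|Du(X)\|_{HS}^2\le4\delta$. Then $\cK(u(X))\le72\,\delta$.
\end{lem}

\begin{proof}
Write $U=u(X)$, $\cK=\cK(U)$, $\psi=\Psi\circ u$ and $a=\max(1,\psi)$. Functions of $x$ written
without argument are evaluated at $X$. Since $\sqrt\psi$ is $1$-Lipschitz, $\log a$ is Lipschitz, and
\begin{equation}\label{eq-a}
|\nabla\log a|^2\le\frac4a\,\mathbf 1_{\{\psi>1\}}\quad\text{a.e.},\qquad0\le\log a\le\sqrt\psi .
\end{equation}
Let $N_0\in\R$ and $N\in\R^n$ be standard Gaussian, with $X,N_0,N$ independent. Define
$Z=(Z_0,Z_1)$ by
\[
Z_0=\log a+N_0,\qquad A=\max(1,e^{Z_0}),\qquad Z_1=U+\sqrt{\tau(A)}\,N .
\]
Note that $A$ is a function of $Z_0$ and that $e^{-|N_0|}a\le A\le e^{|N_0|}a$.

Let $\gamma_t$ denote the centered Gaussian density with covariance $t\,\Id$, in the appropriate
dimension. Given $X=x$, the density of $Z$ is
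\[
k(z|x)=\gamma_1(z_0-\log a(x))\,\gamma_{\tau(A)}(z_1-u(x)).
\]
Let $k(z)$ be the density of $Z$, and let $\nu_z$ be the law of $X$ given $Z=z$. Put
\[
i=\log\frac{k(Z|X)}{k(Z)},\qquad I=I(X;Z)=\E\,i,\qquad
s=\nabla_x\log k(Z|X)=N_0\nabla\log a+\frac{(Du)^{T}N}{\sqrt{\tau(A)}} .
\]

\emph{Step 1: three bounds in terms of $\cK$.} We claim that
\begin{equation}\label{eq-three}
\E\big[\tau(A)|s|^2\big]\le C\cK+4\delta,\qquad I\le C\cK,\qquad\E\big[i_+^2/A\big]\le C\cK .
\end{equation}
By \eqref{eq-a} and $\tau(A)\le e^{|N_0|}a$, the first expectation is at most
\[
4\,\E[N_0^2e^{|N_0|}]\,\P(\psi>1)+\E\|Du\|_{HS}^2 .
\]
Since $\P(\psi>1)\le\cK$, this gives the first bound.

For the other two, put $b_1=\int(U-y)\,dq_U(y)$ and $b_2=\int|U-y|^2dq_U(y)$. Abbreviate $c(U-y)$ to
$c$. We have $\int e^c\,dq_U=e^\psi$. Since $a\ge1$ and $\psi\le a$, Jensen's inequality gives
$\int e^{c/a}dq_U\le e^{\psi/a}\le1+2\psi/a$. As $e^t\ge1+(t+t^2)/2$ for $t\ge0$, we deduce
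$\int(c+c^2/a)\,dq_U\le4\psi$. By \eqref{eq-tau}, $|U-y|^2\le\tau(a)(c+c^2/a)$. Hence
\begin{equation}\label{eq-b}
|b_1|^2\le b_2\le4\,\tau(a)\,\psi\le4e^{|N_0|}\tau(A)\,\psi .
\end{equation}
Consider the probability density $k_0(z)=\gamma_1(z_0)\int\gamma_{\tau(A)}(z_1-y)\,d\pi(y)$, and let
$\ell=\log\big(k(Z|X)/k_0(Z)\big)$. Explicitly,
\[
\ell=N_0\log a+\frac{(\log a)^2}2-\log\int\exp\Big(-\frac{|U-y|^2}{2\tau(A)}-\frac{N\cdot(U-y)}{\sqrt{\tau(A)}}\Big)d\pi(y).
\]
Bound the last term by the Gibbs variational principle, with the test measure $q_U$. Using
$H(q_U|\pi)\le\psi$, \eqref{eq-a} and \eqref{eq-b}, we get
\[
\ell\le L:=\Big(\frac32+2e^{|N_0|}\Big)\psi+N_0\log a+\frac{N\cdot b_1}{\sqrt{\tau(A)}} .
\]
The last two terms have mean zero, so $\E L\le C\cK$. By \eqref{eq-a}, \eqref{eq-b} and
$1/A\le e^{|N_0|}/a$, we also have $\E[L^2/A]\le C\,\E[(\psi^2+\psi)/a]\le C\cK$.

Now $\E\ell=I+H(k|k_0)$, so both $I$ and $H(k|k_0)$ are at most $C\cK$. Finally $i=\ell+\log r$, where
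$r=k_0(Z)/k(Z)$ has mean $1$. Since $(\log_+r)^2\le2(r-1-\log r)$, we get
$\E(\log_+r)^2\le2H(k|k_0)$. As $A\ge1$, the third bound in \eqref{eq-three} follows.

\emph{Step 2: $\cK\le36I$.} Let $X'$ be a conditionally independent copy of $X$ given $Z$, and let
$U'=u(X')$. Taking $q=u_\#\nu_Z$ in \eqref{eq-gibbs}, we get
\[
\psi\le H(\nu_Z|\nu)+\E[c(U-U')\,|\,X,Z].
\]
By \eqref{eq-tau}, $c(y)\le\psi/2+|y|^2/\tau(\psi/2)$ for every $y$. The event $\{N_0\le0\}$ is
determined by $(X,Z)$, is independent of $X$, and has probability $1/2$. On this event $A\le a$, so
$\tau(A)\le\tau(a)=\tau(\psi)\le2\tau(\psi/2)$. Integrating over this event gives
\[
\frac\cK4\le I+2\,\E\frac{|U-U'|^2}{\tau(A)}=I+4\,\E\frac{|U-\E[U|Z]|^2}{\tau(A)} .
\]
Apply \eqref{eq-mmse} conditionally on $Z_0$. It shows that the last expectation is at most
$2I(U;Z_1|Z_0)\le2I$. Hence $\cK\le36I$.

\emph{Step 3: $I\le2\delta$.} Let $T$ be the Brenier map from $\nu$ to $\mu$. It is injective on a set
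of full measure. Fix $z$, and with it the value of $A$. The measure $\nu_z$ is regular, its score is
$\xi-s$ with $s=\nabla_x\log k(z|\cdot)$, and $d\nu_z/d\nu$ is bounded. The measure
$\mu_z=T_\#\nu_z$ has a bounded density $f$ with respect to $\mu$, given by $f(T(x))=k(z|x)/k(z)$. Put
\[
H_z=\int f\log f\,d\mu=H(\nu_z|\nu),\qquad M_z=\int f(\log_+f)^2d\mu,\qquad J_z=\int|s|^2d\nu_z .
\]
By assumption there are $Y_0\sim\mu_z$ and $Y_1\sim\mu$ with $\E\,c(Y_0-Y_1)\le\e H_z$. The event
$B=\{c(Y_0-Y_1)>A\}$ has probability at most $\e H_z/A$. Let $\eta_z$ be the law of
$Y_0\mathbf 1_B+Y_1\mathbf 1_{B^c}$. By \eqref{eq-tau},
\begin{equation}\label{eq-W}
W_2^2(\mu_z,\eta_z)\le\e\,\tau(A)H_z .
\end{equation}
Let $\beta\le f$ be the density of $\P(Y_0\in\cdot\,,B)$ with respect to $\mu$. Then
$d\eta_z/d\mu\le1+\beta$, and $(1+\beta)\log(1+\beta)\le\beta(2+\log_+f)$. By the Cauchy--Schwarz
inequality,
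\begin{equation}\label{eq-H}
H(\eta_z|\mu)\le2\P(B)+\sqrt{\P(B)M_z}\le2\e H_z+\sqrt{\e H_zM_z/A}.
\end{equation}

Let $R$ be the Brenier map from $\mu_z$ to $\eta_z$. Lemma~\ref{lem-tangent}, applied to $\nu_z$ with
the gradient map $T$, gives
\[
h(\eta_z)-h(\nu_z)\le\int(\xi-s)\cdot R(T)\,d\nu_z-n .
\]
Use $\xi\cdot R(T)\le\phi^*(\xi)+\phi(R(T))$, and write $-s\cdot R(T)=-s\cdot T+s\cdot(T-R(T))$. Since
$\int\phi\,d\eta_z-h(\eta_z)=H(\eta_z|\mu)$, we get
\[
-h(\nu_z)\le\int\phi^*(\xi)\,d\nu_z-n-\int s\cdot T\,d\nu_z+H(\eta_z|\mu)+\sqrt{J_z}\,W_2(\mu_z,\eta_z).
\]
Insert \eqref{eq-W} and \eqref{eq-H}, and then average over $z$. We have $\E H_Z=I$ and
$\E h(\nu_Z)=h(\nu)-I$. Also $\E[s\cdot T(X)]=0$, because $s\in L^2$ and $\E[s|X]=0$. By the
Cauchy--Schwarz inequality,
\[
I\le\delta+2\e I+\sqrt{\e I}\,\Big(\sqrt{\E[i_+^2/A]}+\sqrt{\E[\tau(A)|s|^2]}\Big).
\]
With \eqref{eq-three} and Step 2, this becomes $I\le\delta+C\sqrt\e\,(I+\delta)$, where $C$ does not
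depend on $\e$. We know from Step 1 that $I$ is finite. So $I\le2\delta$ if $\e$ is small enough, and
Step 2 finishes the proof.
\end{proof}

The following lemma is a variant of Shannon's random coding argument. One-shot results of this type,
such as that of Li and El Gamal \cite{leg}, contain an additive constant. We have to avoid it, since
the deficit may be small.

\begin{lem}\label{lem-code}
For every square integrable $U$ there is a discrete random vector $\zeta$, which is a function of $U$
and whose law $m$ satisfies
\[
S(m)+\E\,c(U-\zeta)\le20\,\cK(U).
\]
\end{lem}

\begin{proof}
Write $\cK=\cK(U)$ and choose $y_0$ with $\Psi(y_0)\le\cK$. Then
\[
\E\min(1,c(U-y_0))\le2\,\E\big[1-e^{-c(U-y_0)}\big]\le2\cK .
\]
In particular the set $F=\{y:c(y-y_0)>1\}$ has measure $\theta=\pi(F)\le2\cK$. If $\theta=0$, take
$\zeta=y_0$. Assume now that $\theta>0$.

The ball $B_v=\{y:c(v-y)\le\Psi(v)+1\}$ satisfies $e^{-\Psi(v)}\le\pi(B_v)+e^{-\Psi(v)-1}$, so
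$\pi(B_v)\ge e^{-\Psi(v)}/2$. Let $D=\{v:c(v-y_0)>2\Psi(v)+4\}$, a subset of $F$. For $v\in D$, the
inequality $c(v-y_0)\le2c(v-y)+2c(y-y_0)$ shows that $B_v\subset F$.

Draw $y_1,y_2,\dots$ independently with law $\pi(\cdot\,|F)$, and independently of $U$. Set $j(v)=0$
for $v\notin D$. For $v\in D$, let $j(v)$ be the first $j\ge1$ such that $y_j\in B_v$. It has mean
$\theta/\pi(B_v)\le2\theta e^{\Psi(v)}$. In both cases,
\[
c(v-y_{j(v)})\le2\Psi(v)+4\min(1,c(v-y_0)).
\]
The right-hand side has $\pi$-integral at most $10\cK$.

Consider the probability weights $r_0=1/(1+\theta)$ and $r_j=\theta/((1+\theta)j(j+1))$ for $j\ge1$.
We have $-\log r_0\le\theta$ and $-\log r_j\le\theta+\log(2j^2/\theta)$. For $v\in D$, Jensen's
inequality gives
\[
\E[-\log r_{j(v)}]\le\theta+\log(8\theta)+2\Psi(v)\le\theta+3+2\Psi(v).
\]
Hence $\E[-\log r_{j(U)}]\le4\theta+2\cK\le10\cK$. Fix a realization of $(y_j)$ for which $j(U)$ is
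almost surely finite and this bound holds, and put $\zeta=y_{j(U)}$. The entropy of $\zeta$ is at most
that of $j(U)$, which is at most $\E[-\log r_{j(U)}]$.
\end{proof}

The last lemma removes the regularity assumption.

\begin{lem}\label{lem-approx}
The functional $\cR_{\alpha,\kappa}$ is lower semicontinuous for weak convergence, and the infimum
that defines it is attained when finite. Every admissible $\nu$ with $\delta_\phi(\nu)<\infty$ is the
weak limit of regular measures $\nu_j$ such that $\limsup\delta_\phi(\nu_j)\le\delta_\phi(\nu)$.
\end{lem}

\begin{proof}
The entropy $S(m)$ is the supremum of the entropies of the finite Borel partitions whose cells have
$m$-null boundaries. So $S$ is weakly lower semicontinuous. The cost $\cT_{\alpha,\kappa}$ is jointly
weakly lower semicontinuous. If $\nu_j\to\nu$ and $\cT_{\alpha,\kappa}(\nu_j,m_j*\mu)$ is bounded,
then $(m_j*\mu)$ is tight, and hence so is $(m_j)$. The first two assertions follow by extracting a
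convergent subsequence.

For the last one, we first reduce to measures with a finite second moment. Since $\phi$ grows at least
linearly, there are $r>0$ and $M$ such that $\phi^*\le M$ on the closed ball of radius $r$. Let
$X\sim\nu$, $t\in(0,1)$ and $0<\theta\le rt$. Let $\nu_{t,\theta}$ be the law of $X/(1-t)$, multiplied
by $e^{-\theta|x|}$ and normalized. It is admissible and has all moments. Its score at $x/(1-t)$ is
$(1-t)\xi(x)+\theta x/|x|$, and there $\phi^*$ is at most $(1-t)\phi^*(\xi(x))+tM$. By dominated
convergence,
\[
\limsup_{\theta\to0}\delta_\phi(\nu_{t,\theta})\le(1-t)\int\phi^*(\xi)\,d\nu+tM-n+h(\nu)-n\log(1-t).
\]
The right-hand side tends to $\delta_\phi(\nu)$ as $t\to0$.

Assume now that $\nu$ has a finite second moment, and let $\nu_t$ be the law of $X+\sqrt tN$. Its score
is $\E[\xi(X)|X+\sqrt tN]$, so by Jensen's inequality the first term of \eqref{eq-def} does not
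increase. The second moments converge and the relative entropy with respect to $\gamma$ is lower
semicontinuous, so $\limsup_{t\to0}h(\nu_t)\le h(\nu)$. Finally, the potential $V$ of $\nu_t$ is smooth
and bounded below, with $\operatorname{Hess}V\le\Id/t$. It therefore grows at most quadratically and
satisfies $|\nabla V|^2\le2(V-\inf V)/t$. So $\nu_t$ is regular. A diagonal argument concludes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
We begin with (ii). By Lemma~\ref{lem-approx}, we may assume that $\nu$ is regular and that
$\delta=\delta_\phi(\nu)$ is finite. The deficit is unchanged when $\mu$ and $\nu$ are dilated by the
same factor. So we may also assume that $\kappa=\e$, the constant of Lemma~\ref{lem-K}. Then
\eqref{eq-T} and \eqref{eq-scale} give
\begin{equation}\label{eq-eps}
\cT_{\alpha,1}(\eta,\mu)\le\e H(\eta|\mu)\quad\text{for all }\eta .
\end{equation}
Let $X\sim\nu$, and let $P$ and $u$ be given by Lemma~\ref{lem-lip}. By Lemmas~\ref{lem-K}
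and~\ref{lem-code}, there is a discrete vector $\zeta$, with law $m$, such that
\[
S(m)+\E\,c(u(X)-\zeta)\le C\delta .
\]
Let $m_j$ be the masses of the atoms of $m$, and let $\eta_j$ be the corresponding conditional laws of
$P(X)$. We have $\sum m_j\eta_j=P_\#\nu$ and $\eta_j\le P_\#\nu/m_j$. Hence
\[
\sum_jm_jH(\eta_j|\mu)\le H(P_\#\nu|\mu)+S(m)\le C\delta .
\]
Apply \eqref{eq-eps} to each $\eta_j$. This gives a vector $Y\sim\mu$, independent of $\zeta$, with
$\E\,c(P(X)-Y)\le C\delta$. The law of $Y+\zeta$ is $m*\mu$, and
\[
X-(Y+\zeta)=(P(X)-Y)+(u(X)-\zeta).
\]
Therefore $\cT_{\alpha,1}(\nu,m*\mu)\le C\delta$. Since
$\cT_{\alpha,\e}\le\e^{-2}\cT_{\alpha,1}$ and $\e$ is universal, (ii) is proved.

For (i), we use a theorem of Bobkov, Gentil and Ledoux \cite[Corollary 5.1]{bgl}: the Poincar\'e
inequality implies \eqref{eq-T} for the profile $\alpha_1$, with $\kappa=C\sqrt{C_P(\mu)}$. We apply
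(ii), and remove the factor $C$ from $\kappa$ by \eqref{eq-scale}.
\end{proof}

\subsection{Consequences and sharpness}

The Kannan--Lov\'asz--Simonovits inequality, proved in the recent preprints \cite[Theorem 1.1]{bkl}
and \cite{sz}, states that $C_P(\mu)\le C\|\mathrm{Cov}(\mu)\|_{op}$ for every log-concave $\mu$. It
was not used above. Combined with Theorem~\ref{thm-main}(i) and \eqref{eq-scale}, it gives a statement
that involves only the covariance of $\mu$.

\begin{cor}\label{cor-kls}
Let $\sigma^2=\|\mathrm{Cov}(\mu)\|_{op}$. Then $\cR_{\alpha_1,\sigma}(\nu)\le C\,\delta_\phi(\nu)$ for
every admissible $\nu$.
\end{cor}

If the cost is truncated, one translate is enough.

\begin{cor}\label{cor-one}
For every admissible $\nu$, there are $x_0\in\R^n$ and a coupling $X\sim\nu$, $Y\sim\mu$ such that
\[
\E\min\Big(1,\frac{|X-Y-x_0|^2}{C_P(\mu)}\Big)\le C\,\delta_\phi(\nu).
\]
In particular, $\delta_\phi(\nu)=0$ only if $\nu$ is a translate of $\mu$.
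\end{cor}

\begin{proof}
Assume that the deficit is finite, and take an optimal $m$ in Theorem~\ref{thm-main}(i). Couple $X$
optimally with $Y+\zeta$, where $\zeta\sim m$ is independent of $Y$. Let $x_0$ be a heaviest atom of
$m$. Then $\P(\zeta\ne x_0)\le-\log m(\{x_0\})\le S(m)$. On the event $\{\zeta=x_0\}$, use
$\min(1,t^2)\le\alpha_1(t)$.
\end{proof}

We turn to sharpness. The first inequality below extends \cite[Proposition 5]{els} to all finite
potentials.

\begin{prop}\label{prop-sharp}
Let $\phi$ be finite, let $m$ be a finitely supported probability measure, and let $m_t$ be its image
by $x\mapsto tx$. For every profile $\alpha$ and every $\kappa>0$,
\[
\delta_\phi(m_t*\mu)\le S(m)\quad(t>0),\qquad\lim_{t\to\infty}\cR_{\alpha,\kappa}(m_t*\mu)=S(m).
\]
\end{prop}

\begin{proof}
Let $Y\sim\mu$ and $\zeta\sim m_t$ be independent. The score of $Y+\zeta$ is
$\E[\nabla\phi(Y)|Y+\zeta]$, and $h(Y+\zeta)\le h(Y)+S(m)$. Since $\delta_\phi(\mu)=0$, Jensen's
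inequality gives the first bound.

Clearly $\cR_{\alpha,\kappa}(m_t*\mu)\le S(m)$. If $m'_t$ attains the infimum, then
$\cT_{\alpha,\kappa}(m_t*\mu,m'_t*\mu)$ is bounded in $t$. So the image of $m'_t$ by $x\mapsto x/t$
converges weakly to $m$. By lower semicontinuity, $\liminf S(m'_t)\ge S(m)$.
\end{proof}

Since $S(m)$ can take any positive value, the term $C\delta$ in Theorem~\ref{thm-main} cannot be
replaced by a non-decreasing function that is $o(\delta)$ at $0$ or at $\infty$. This holds for each
finite potential.

The transport term has the right order too. Let $\mu=\gamma$, and let $\nu$ be the centered Gaussian
measure with covariance $(1-t)^2\Id$, where $0<t\le1/2$. Then $\delta_\phi(\nu)\le Cnt^2$. Comparing
variances shows that $W_2^2(\nu,m*\gamma)\ge nt^2$ for every $m$.

\begin{rem}\label{rem-tv}
The transport cost in Theorem~\ref{thm-main} cannot be replaced by a power of the total variation
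distance. Let $n\ge2$ and let $\mu$ be uniform on $Q=[-\frac12,\frac12]^n$, so that
$\phi^*(\xi)=\frac12\sum|\xi_j|$. Put $t=1/n$. Let $\nu$ be the uniform measure on $(1-t)Q$, convolved
with a Gaussian measure whose variance tends to $0$. Then
\[
\delta_\phi(\nu)\le\frac n{1-t}-n+n\log(1-t)+o(1)\le\frac1{n-1}+o(1).
\]
Every mixture $m*\mu$ has a density bounded by $1$. It gives mass at most $1/e$ to $(1-t)Q$, whereas
$\nu$ gives this cube a mass close to $1$.
\end{rem}

\begin{rem}
We do not know whether Theorem~\ref{thm-main}(i) holds with $\alpha_2$ in place of $\alpha_1$. Our
proof gives the quadratic cost only under Talagrand's inequality.
\end{rem}

\section{Applications}\label{sec-app}

\subsection{Remainders in modified logarithmic Sobolev inequalities}

The modified logarithmic Sobolev inequalities of \cite[Corollary 2.6 and Theorem 3.1]{gentil} are
obtained by bounding the integrand of \eqref{eq-gentil} pointwise. Every inequality obtained in this
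way inherits the remainder.

\begin{cor}
Let $\phi$ be finite and differentiable, and let $\mathcal H$ be a Borel function such that
\[
x\cdot y-\phi^*(\nabla\phi(x))+\phi^*(\nabla\phi(x)-y)\le\mathcal H(y)\qquad(x,y\in\R^n).
\]
Let $(\alpha,\kappa)$ be either $(\alpha_1,\sqrt{C_P(\mu)})$ or a pair that satisfies \eqref{eq-T}.
Then, for every smooth enough $g$ with $\int e^gd\mu=1$,
\[
\Ent_\mu(e^g)+\frac1C\,\cR_{\alpha,\kappa}(e^g\mu)\le\int\mathcal H(\nabla g)\,e^gd\mu .
\]
In particular, if $\phi$ is $\mathcal C^2$ with $\operatorname{Hess}\phi\ge\lambda\,\Id$ for some
$\lambda>0$, then
\[
\Ent_\mu(e^g)+\frac1C\inf_m\big\{S(m)+\lambda\,W_2^2(e^g\mu,m*\mu)\big\}
\le\frac1{2\lambda}\int|\nabla g|^2e^gd\mu .
\]
\end{cor}

\begin{proof}
The first assertion is immediate from Theorem~\ref{thm-main}. If
$\operatorname{Hess}\phi\ge\lambda\,\Id$, then $\nabla\phi^*$ is $1/\lambda$-Lipschitz and
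$\nabla\phi^*(\nabla\phi(x))=x$. So we may take $\mathcal H(y)=|y|^2/(2\lambda)$. Moreover
$W_2^2(\cdot,\mu)\le(2/\lambda)H(\cdot|\mu)$, see \cite{ov,bl}.
\end{proof}

The dimensional inequality of \cite[Corollary 1.3]{bgg} is the statement $\delta_{\phi_s}(\nu)\ge0$
for all $s>0$, where $\phi_s(x)=\phi(x/s)+n\log s$. Theorem~\ref{thm-main} applies to each $\phi_s$,
and so it adds a remainder to that inequality as well.

\subsection{A remainder in the Euclidean logarithmic Sobolev inequality}

Let $\Phi:\R^n\to[0,\infty)$ be convex, positive outside the origin, and $q$-homogeneous for some
$q>1$. Let $1/p+1/q=1$ and $\mathcal L=\int e^{-\Phi}dx$. For $b>0$, let $\mu_b$ be the probability
measure proportional to $e^{-b\Phi}dx$.

\begin{cor}\label{cor-euc}
Let $\nu=\rho\,dx$ be admissible with score $\xi$, and assume that
$\mathcal E=\int\Phi^*(\xi)\,d\nu$ is finite. Put $b=(p\,\mathcal E/n)^{1/(p-1)}$ and
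$\kappa^2=C_P(\mu_b)$. There is a discrete probability measure $m$ such that
\[
\int\rho\log\rho\,dx+\frac1C\Big(S(m)+\cT_{\alpha_1,\kappa}(\nu,m*\mu_b)\Big)
\le\frac np\log\Big(\frac{p\,\mathcal E}{n\,e^{p-1}\mathcal L^{p/n}}\Big).
\]
The constant $C$ does not depend on $n$, $p$ or $\Phi$.
\end{cor}

\begin{proof}
Note that $\mathcal E>0$, since $\Phi^*$ is positive outside the origin and $\rho$ is not constant.
The potential of $\mu_b$ is $\phi=b\Phi+\log\mathcal L-\frac nq\log b$. Since $\Phi^*$ is
$p$-homogeneous,
\[
\delta_\phi(\nu)=b^{1-p}\mathcal E+\frac nq\log b-\log\mathcal L-n+h(\nu).
\]
For our choice of $b$, we have $b^{1-p}\mathcal E=n/p$ and
$\frac nq\log b=\frac np\log(p\,\mathcal E/n)$. Hence
\[
\delta_\phi(\nu)=\frac np\log\Big(\frac{p\,\mathcal E}{n\,e^{p-1}\mathcal L^{p/n}}\Big)-\int\rho\log\rho\,dx ,
\]
and Theorem~\ref{thm-main}(i) applies.
\end{proof}

\begin{rem}
Without the remainder, this is \cite[Corollary 3.7]{gentil}. By Corollary~\ref{cor-kls}, one may
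replace $\kappa^2$ by $\|\mathrm{Cov}(\mu_b)\|_{op}$. Corollary~\ref{cor-euc} also shows that the only
admissible extremals are the translates of the measures $\mu_b$. This uniqueness was left open in
\cite{gentil} and has since been studied in \cite{bdk,fht}; what is added here is the dimension-free
estimate.
\end{rem}

\end{document}
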